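\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Convergence Rates of Functional Principal
Component Analysis for Manifold-Indexed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

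\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of functional principal component analysis was recently
extended by Im and Jeon to processes indexed by a compact Riemannian manifold.
We give a short, self-contained proof of their $L^2$ and uniform rates for the
estimated mean, covariance, eigenvalues and eigenfunctions, under the same
assumptions. One elementary maximal inequality controls the smoothing
denominators, the contribution of a single subject and the sum over subjects.
The $L^2$ cost of estimating the mean is bounded by resampling one observation
location. The argument also removes one term from each of the uniform rates for
the mean and covariance. As a result, fourth moments suffice for the uniform
rate $\sqrt{(\log n)/n}$ in every dimension when sampling is dense enough.
\end{abstract}

\section{Introduction}

Functional principal component analysis (FPCA) summarizes a sample of random
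functions by the leading eigenfunctions of their covariance operator. When each
function is seen only at finitely many points and with noise, the mean and
covariance are usually estimated by smoothing the pooled observations
\citep{Yao2005}. On an interval, \citet{LiHsing2010} obtained rates covering
both sparse and dense sampling, and \citet{ZhangWang2016} allowed general
weights across subjects.

Curved domains have been studied more recently. \citet{Lila2016} proposed a
penalized FPCA on surfaces, and \citet{Caponera2022} derived $L^2$ rates for
regularized estimators on the sphere. \citet{ImJeon2026} treated an arbitrary
compact manifold using the kernel of \citet{Pelletier2005}. Their main result,
stated in their Theorems 3.1--3.6, gives $L^2$ and uniform rates under finitely
many moments, with arbitrary observation counts and an unknown mean.

Uniform rates of this kind are traditionally proved by truncation and
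Bernstein's inequality. \citet{Zhou2022} refined this approach on an interval
by a double truncation. The proof of \citet{ImJeon2026} contains three separate
Bernstein arguments: one for the denominators, one for the largest number of a
subject's locations in a small ball, and one for the truncated numerators. The
ball counts are turned into envelope bounds by H\"older's inequality. A further
calculation, which separates one subject from the others, bounds the error of
the estimated mean at the observation locations.

We prove all six theorems by a shorter route, which rests on three observations.
First, a \emph{one-sided} maximal inequality (Lemma~\ref{lem:max}) does the work
of all three Bernstein arguments. It follows from
$e^{\min\{x,1\}}\le1+x+x^2$, and its tail condition is vacuous for the
denominators. Second, the inequality takes $q$th moments as input and returns a
$q$th moment, so it can be iterated. Applied within a subject, it supplies the
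envelope needed to apply it across subjects, and no ball counts or H\"older step
are required. Third, moving one location changes only one summand of the
numerator of the mean estimator. Hence the error at an observation location is
bounded by the error at an independent point plus the size of that summand. The
mean and covariance are treated together, as smoothers of one and of two points.
Since the H\"older step loses a power of the bandwidth, avoiding it also gives
smaller uniform rates (Remark~\ref{rem:sharper}).

The individual tools are classical, and we prove the versions that we use.
Lemma~\ref{lem:max} combines the method of \citet{FukNagaev1971} with the
inequality of \citet{Rosenthal1970} for nonnegative variables. Two-sided
first-moment bounds of the same form appear in \citet[Proposition
B.1]{KuchibhotlaPatra2022} and \citet{BasuKuchibhotla2025}, and
\citet{ImJeon2026} use an $O_p$ version. Pairs are decoupled by a random
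partition, as in \citet[Section 6.1]{Vershynin2018}. Resampling one point is the
stability argument of \citet{BousquetElisseeff2002}. From \citet{ImJeon2026} we
keep the bias and variance calculations, the comparison with the known-mean
estimator, the use of conditional fourth moments, and the separate moment
exponents for process and noise products. The spectral step is standard
perturbation theory \citep{DavisKahan1970}; see \citet{HolzmannWilk2026} for a
recent treatment in the supremum norm.

Section~\ref{sec:method} recalls the model and the estimators, and
Section~\ref{sec:theory} states the results. Appendices~\ref{app:tools},
\ref{app:l2} and~\ref{app:unif} give the complete proofs.

\section{Methodology}\label{sec:method}

The setting and the estimators are those of \citet{ImJeon2026}.

\subsection{Problem setting}

The domain $\M$ is a $d$-dimensional Riemannian manifold that is compact,
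connected and has no boundary. A jointly measurable real process $X$ on $\M$ has
mean function $\mu$ and covariance function $C$. For independent copies
$X_1,\ldots,X_n$ of $X$, the data are
\[
 Y_{ij}=X_i(s_{ij})+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i,
\]
with locations $s_{ij}\in\M$ and centered i.i.d.\ errors $\epsilon_{ij}$. The
counts $N_i\ge1$ are nonrandom and can vary with $n$. We write
$(N)_r=N(N-1)\cdots(N-r+1)$, $\cI_C=\{i:N_i\ge2\}$ and $n_C=|\cI_C|$.

\subsection{Mathematical preliminaries}

Denote the geodesic distance by $d_\M$, the volume measure by $V$ and the
exponential map at $s$ by $\Exp_s$. We need only textbook facts
\citep{Chavel2006}. There is a radius $\iota_\M>0$ such that every $\Exp_s$ is a
diffeomorphism on the ball $\|x\|<\iota_\M$ of the tangent space $T_s\M$. On
that ball, $u=\Exp_s(x)$ satisfies
\[
 d_\M(s,u)=\|x\|,\qquad \mathrm dV(u)=\theta_s(u)\dd x .
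\]
The volume density $\theta_s(u)$ is positive and smooth in $(s,u)$ near the
diagonal. Thus small balls of radius $r$ have volume of order $r^d$, uniformly
in the center, and $\M$ has an $r$-net with $O(r^{-d})$ points. The norms
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to functions on $\M$ or $\M^2$.

\subsection{Estimation of mean and covariance functions}

Fix a Lipschitz function $K\ge0$ on $[0,\infty)$, supported in $[0,1]$, with
$\int_{\mathbb R^d}K(\|x\|)\dd x=1$. For $0<h<\iota_\M$, put
\[
 \cL_{s,h}(u)=\frac{K(d_\M(s,u)/h)}{h^d\,\theta_s(u)},
\]
understood as zero when $d_\M(s,u)>h$. Take nonrandom weights $w_i,v_i\ge0$ with
$\sum_{i=1}^nN_iw_i=\sum_{i\in\cI_C}(N_i)_2v_i=1$, and bandwidths $h_\mu,h_C$.
The estimators are
\begin{align*}
 \hat\mu(s)&=\frac{\sum_{i=1}^nw_i\sum_j\cL_{s,h_\mu}(s_{ij})Y_{ij}}
                 {\sum_{i=1}^nw_i\sum_j\cL_{s,h_\mu}(s_{ij})},\\
 \hat C(s,t)&=\frac{\sum_{i\in\cI_C}v_i\sum_{j\ne k}
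       \cL_{s,h_C}(s_{ij})\cL_{t,h_C}(s_{ik})R_{ij}R_{ik}}
      {\sum_{i\in\cI_C}v_i\sum_{j\ne k}\cL_{s,h_C}(s_{ij})\cL_{t,h_C}(s_{ik})},
\end{align*}
where $R_{ij}=Y_{ij}-\hat\mu(s_{ij})$. We will show that both denominators are
positive everywhere with probability tending to one.

\subsection{Covariance operator and spectral decomposition}

Write $\mathcal C$ and $\hat{\mathcal C}$ for the integral operators on
$L^2(\M)$ with the symmetric kernels $C$ and $\hat C$. Their positive
eigenvalues, listed in decreasing order with multiplicity, are $\lambda_k$ and
$\hat\lambda_k$; a finite list is continued by zeros. Orthonormal eigenfunctions
$\phi_k$ and $\hat\phi_k$ are signed so that
$\langle\hat\phi_k,\phi_k\rangle\ge0$.

\section{Asymptotic theory}\label{sec:theory}

Assumptions and theorems carry the same numbers as in \citet{ImJeon2026}. The
assumptions and the $L^2$ rates are theirs, and the uniform rates are no larger
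than theirs.

\subsection{\texorpdfstring{$L^2$}{L2} results}

\subsubsection{Assumptions}

\begin{assumption}\label{a:design}
The locations, the errors and the processes form three independent families.
The $s_{ij}$ are i.i.d., and their density $f$ with respect to $V$ belongs to
$C^2(\M)$ and satisfies $0<c_f\le f\le C_f$.
\end{assumption}

\begin{assumption}\label{a:process}
We have $\mu\in C^2(\M)$, $C\in C^2(\M^2)$ and
$\E\|X\|_\infty^4+\E\epsilon_{11}^4<\infty$.
\end{assumption}

\begin{assumption}\label{a:weights}
We have $n_C\to\infty$, $\max_iN_iw_i=O(1/n)$ and
$\max_{i\in\cI_C}(N_i)_2v_i=O(1/n_C)$.
\end{assumption}

The variance scales are
\begin{align*}
 \rho_{\mu,2}^2&=\sum_{i=1}^nw_i^2\{N_ih_\mu^{-d}+(N_i)_2\},\\
 \rho_{C,2}^2&=\sum_{i\in\cI_C}v_i^2
   \{(N_i)_2h_C^{-2d}+(N_i)_3h_C^{-d}+(N_i)_4\}.
\end{align*}

\begin{assumption}\label{a:band}
Both for $\kappa=\mu$ and for $\kappa=C$, we have $h_\kappa\to0$,
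$\log(1/h_\kappa)=O(\log n)$ and $\rho_{\kappa,2}^2\log n\to0$.
\end{assumption}

\subsubsection{Rates of convergence}

Set $r_{\mu,2}=h_\mu^2+\rho_{\mu,2}$ and
$r_{C,2}=r_{\mu,2}+\Gamma_{\mu C}^{1/2}+h_C^2+\rho_{C,2}$, where
\[
 \Gamma_{\mu C}=\sum_{i\in\cI_C}(N_i)_2v_iw_i^2
   \{h_\mu^{-2d}+(N_i-1)h_\mu^{-d}\}.
\]

\begin{theorem}\label{t:mean2}
If Assumptions~\ref{a:design}--\ref{a:weights} hold and Assumption~\ref{a:band}
holds for $\kappa=\mu$, then $\|\hat\mu-\mu\|_2=O_p(r_{\mu,2})$.
\end{theorem}

\begin{theorem}\label{t:cov2}
If Assumptions~\ref{a:design}--\ref{a:band} hold, then
$\|\hat C-C\|_2=O_p(r_{C,2})$.
\end{theorem}

Eigenfunctions require a spectral gap.

\begin{assumption}\label{a:gap}
A fixed integer $K^*\ge1$ satisfies
$\lambda_1>\cdots>\lambda_{K^*}>\lambda_{K^*+1}$.
\end{assumption}

\begin{theorem}\label{t:eig2}
If Assumptions~\ref{a:design}--\ref{a:band} hold and $r_{C,2}\to0$, then
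$\sup_k|\hat\lambda_k-\lambda_k|=O_p(r_{C,2})$. Adding Assumption~\ref{a:gap}
gives $\max_{k\le K^*}\|\hat\phi_k-\phi_k\|_2=O_p(r_{C,2})$.
\end{theorem}

\subsection{Uniform results}

\begin{assumption}\label{a:mom}
There is $\beta\ge2$ with
$\E\|X\|_\infty^{2\beta}+\E|\epsilon_{11}|^{2\beta}<\infty$.
\end{assumption}

From now on, $\ell=\log n$ and $m_i=\min\{1,\ell/N_i\}$. Set
\begin{align*}
 b_\mu&=\ell^{1-\frac1{2\beta}}
   \Big\{\sum_{i=1}^n(N_iw_i)^{2\beta}m_i^{2\beta-1}\Big\}^{\frac1{2\beta}},\\
 b_C&=\ell^{1-\frac1\beta}
   \Big\{\sum_{i\in\cI_C}((N_i)_2v_i)^\beta m_i^{2\beta}\Big\}^{\frac1\beta}
  +\ell^{1-\frac1{2\beta}}
   \Big\{\sum_{i\in\cI_C}((N_i)_2v_i)^{2\beta}m_i^{4\beta-2}\Big\}^{\frac1{2\beta}},\\
 r_{\mu,\infty}&=h_\mu^2+\sqrt\ell\,\rho_{\mu,2}+b_\mu h_\mu^{-d},\\
 r_{C,\infty}&=(r_{\mu,\infty}+h_C^2+\sqrt\ell\,\rho_{C,2}+b_Ch_C^{-2d})
   (1+r_{\mu,\infty}).
\end{align*}

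\begin{theorem}\label{t:meanu}
The hypotheses of Theorem~\ref{t:mean2} and Assumption~\ref{a:mom} imply
$\|\hat\mu-\mu\|_\infty=O_p(r_{\mu,\infty})$.
\end{theorem}

\begin{theorem}\label{t:covu}
The hypotheses of Theorem~\ref{t:cov2} and Assumption~\ref{a:mom} imply
$\|\hat C-C\|_\infty=O_p(r_{C,\infty})$.
\end{theorem}

\begin{theorem}\label{t:eigu}
Suppose that Assumptions~\ref{a:design}--\ref{a:mom} hold and $r_{C,2}\to0$. For
$k\le K^*$, we can take $\phi_k$ continuous and, with probability tending to
one, $\hat\phi_k$ continuous. Then
$\max_{k\le K^*}\|\hat\phi_k-\phi_k\|_\infty=O_p(r_{C,\infty})$.
\end{theorem}

\begin{remark}\label{rem:sharper}
In \citet{ImJeon2026}, $r_{\mu,\infty}$ and the first factor of $r_{C,\infty}$
contain the respective additional terms
\[
 h_\mu^{-d/(2\beta)}(\ell/n)^{1-1/(2\beta)}\quad\text{and}\quad
 h_C^{-d/\beta}(\ell/n_C)^{1-1/(2\beta)} .
\]
These do not decrease as the $N_i$ grow. For $\beta=2$, they keep the covariance
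bound at or above $(\ell/n)^{3/(d+4)}$ for every bandwidth, which is of larger
order than $\sqrt{\ell/n}$ when $d\ge3$. In contrast, take $\beta=2$,
$\min_iN_i\ge\ell(n/\ell)^{d/3}$, $N_iw_i=(N_i)_2v_i=1/n$ and
$h_\mu=h_C=h=(\ell/n)^{1/4}$. Then $N_ih^d\ge1$ and $m_i\le h^{4d/3}$, so
$\rho_{\kappa,2}^2=O(1/n)$, $b_\mu\le h^{3+d}$ and $b_C\le2h^{2+2d}$. Hence
$r_{\mu,\infty}$ and $r_{C,\infty}$ above are $O(\sqrt{\ell/n})$ for every $d$.
\end{remark}

\appendix

\section{Properties of the kernel and a maximal inequality}\label{app:tools}

In the proofs, $n$ is large, and $\lesssim$ denotes inequality up to a constant
that does not depend on $n$, the bandwidth, the indices or the points involved.
For a random variable $W$, put $[W]_q=(\E|W|^q)^{1/q}$. Conditioning on $\cS$
means fixing all locations and integrating over the processes and errors, and
$[W]_{q|\cS}$ is the corresponding conditional norm. The letter $p$ stands for
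$1$ or $2$. For $z,u\in\M^p$, put
$\cL_{z,h}(u)=\prod_{r\le p}\cL_{z_r,h}(u_r)$, and let $V$ also denote the
product measure.

\begin{lemma}\label{lem:kernel}
For small $h$, $z,u\in\M^p$ and any fixed $\psi\in C^2(\M^p)$:
\begin{enumerate}[label=(\roman*),nosep]
\item $0\le\cL_{z,h}(u)\lesssim h^{-pd}$, and its Lipschitz constant in $z$ is
 $O(h^{-pd-1})$;
\item $\int\cL_{z,h}(u)\dd V(u)=1$ and $\int\cL_{z,h}(u)\dd V(z)\lesssim1$;
\item $|\int\cL_{z,h}(u)\psi(u)\dd V(u)-\psi(z)|\lesssim h^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth function $\chi$ on $\M^2$ that equals $1/\theta_s(u)$ near the
diagonal. Then
$h^{pd}\cL_{z,h}(u)=\prod_r\chi(z_r,u_r)K(d_\M(z_r,u_r)/h)$ is a product of
bounded functions with Lipschitz constants $O(1/h)$, and its support in $z$ has
volume $O(h^{pd})$. This gives (i) and the second part of (ii).

The substitution $u_r=\Exp_{z_r}(hx_r)$ turns $\cL_{z,h}(u)\dd V(u)$ into the
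symmetric, compactly supported probability measure $\prod_rK(\|x_r\|)\dd x_r$.
Taylor's formula along a geodesic of $\M^p$ gives
$\psi(u)=\psi(z)+h\langle\nabla\psi(z),x\rangle+O(h^2)$ uniformly, since the
Hessian of $\psi$ is bounded. The linear term integrates to zero.
\end{proof}

\begin{lemma}\label{lem:max}
Fix $q\ge2$ and $A>0$, and let $n\ge3$. Let $F_i$ be finitely many independent
random Lipschitz functions on $\M^p$ with $\sum_i[\Lip F_i]_q\le n^A$, and put
$H_i=\sup_zF_i(z)$. Suppose that $\tau>0$ satisfies
\begin{equation}\label{eq:tau}
 \sup_z\sum_i\E F_i(z)^2\le\tau^2\ell,\qquad
 \sum_i\E\big(H_i\mathbf1\{H_i>\tau\}\big)^q\le\tau^q\ell .
\end{equation}
Then, with a constant depending only on $\M$, $q$ and $A$,
\[
 \Big[\sup_z\Big(\sum_i\{F_i(z)-\E F_i(z)\}\Big)_+\Big]_q
 \lesssim\tau\ell+\frac1n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be an $n^{-A-1}$-net of $\M^p$ with at most $n^c$ points, where
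$c=c(\M,A)$. Put $Q_i=H_i\mathbf1\{H_i>\tau\}$, $Q=\sum_iQ_i$ and
\[
 G(z)=\sum_i\big(\min\{F_i(z)/\tau,1\}-\E F_i(z)/\tau\big).
\]
Since $F_i\le\min\{F_i,\tau\}+Q_i$,
\[
 \sup_z\sum_i\{F_i(z)-\E F_i(z)\}
 \le\tau\max_{\mathcal G}G+Q+n^{-A-1}\sum_i(\Lip F_i+\E\Lip F_i).
\]
The last term has $q$-norm at most $2/n$.

For all real $x$ we have $e^{\min\{x,1\}}\le1+x+x^2$. Together with independence
and $1+y\le e^y$, this gives
$\E e^{G(z)}\le\exp\{\tau^{-2}\sum_i\E F_i(z)^2\}\le n$. Thus
$\P\{\max_{\mathcal G}G>(c+1)\ell+x\}\le e^{-x}$ for $x>0$, and so
$[(\max_{\mathcal G}G)_+]_q\lesssim\ell$.

Finally, $\E Q\le\tau^{1-q}\sum_i\E Q_i^q\le\tau\ell$. As $Q_i$ is independent
of $Q-Q_i$,
\[
 \E Q^q=\sum_i\E(Q_iQ^{q-1})
 \le2^q\sum_i\{\E Q_i^q+\E Q_i\,\E(Q-Q_i)^{q-1}\}
 \le2^q\tau\ell\,(\tau^{q-1}+[Q]_q^{q-1}).
\]
Hence either $[Q]_q\le\tau$ or $[Q]_q\le2^{q+1}\tau\ell$.
\end{proof}

Whenever we apply Lemma~\ref{lem:max}, $\sum_iF_i$ is a sum of kernels with
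deterministic weights of total mass one, multiplied by random coefficients with
bounded $q$th moments. The Lipschitz hypothesis then follows from
Lemma~\ref{lem:kernel}(i) and $\log(1/h)=O(\ell)$, with a fixed $A$. So only
\eqref{eq:tau} has to be checked.

\section{Proofs for \texorpdfstring{$L^2$}{L2} results}\label{app:l2}

\subsection{Lemmas for \texorpdfstring{$L^2$}{L2} results}

We treat the mean and covariance together by writing
\[
 (\cI,\omega_i,h,\rho,b,g)=
 \begin{cases}
  (\{1,\ldots,n\},w_i,h_\mu,\rho_{\mu,2},b_\mu,\mu),&p=1,\\
  (\cI_C,v_i,h_C,\rho_{C,2},b_C,C),&p=2.
 \end{cases}
\]
The hypotheses of Theorem~\ref{t:mean2} are in force for $p=1$, and those of
Theorem~\ref{t:cov2} for $p=2$. Sums over $i$ run through $\cI$, and the numbers
$a_i=(N_i)_p\omega_i$ sum to one. Let $J$ range over the ordered $p$-tuples of
distinct indices in $\{1,\ldots,N_i\}$, and put $s_{iJ}=(s_{ij})_{j\in J}$. For
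a random array $\zeta=(\zeta_{iJ})$, define
\[
 S_{p,i}[\zeta](z)=\omega_i\sum_J\cL_{z,h}(s_{iJ})\zeta_{iJ},\qquad
 S_p[\zeta]=\sum_iS_{p,i}[\zeta],
\]
and abbreviate $Z_{p,i}=S_{p,i}[1]$ and $Z_p=S_p[1]$. Let
$\tilde R_{ij}=Y_{ij}-\mu(s_{ij})$. The responses are $y_{iJ}=Y_{ij}$ for
$J=(j)$ and $y_{iJ}=\tilde R_{ij}\tilde R_{ik}$ for $J=(j,k)$. In both cases,
$\E(y_{iJ}\mid\cS)=g(s_{iJ})$ and $[y_{iJ}]_{2|\cS}\lesssim1$. Put
\[
 T_p=S_p[y]-gZ_p,\qquad \cE_p=\{\inf_zZ_p(z)\ge c_f^p/2\}.
\]
The event $\cE_p$ depends only on the locations. With $\tilde C=S_2[y]/Z_2$
denoting the covariance estimator that uses the true mean,
\begin{equation}\label{eq:ratio}
 \hat\mu-\mu=T_1/Z_1,\qquad \tilde C-C=T_2/Z_2 .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold uniformly in $z\in\M^p$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $[\zeta_{iJ}]_{2|\cS}\lesssim1$, then
 $\sum_i\E S_{p,i}[\zeta](z)^2\lesssim\rho^2$.
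\item $|\E T_p(z)|\lesssim h^2$ and $\E T_p(z)^2\lesssim h^4+\rho^2$.
\item $1/|\cI|\lesssim\rho^2$ and $\P(\cE_p)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $J$ and $J'$ have $r$ indices in common. The product
$\cL_{z,h}(s_{iJ})\cL_{z,h}(s_{iJ'})$ has $2p$ factors. For each common index,
bound one of its two factors by $O(h^{-d})$. The remaining factors are
independent with means at most $C_f$, so the product has expectation
$O(h^{-rd})$. There are at most $4(N_i)_{2p-r}$ such pairs $(J,J')$. By the
conditional Minkowski inequality,
\[
 \sum_i\E S_{p,i}[\zeta](z)^2\lesssim\sum_i\E Z_{p,i}(z)^2
 \lesssim\sum_i\omega_i^2\sum_{r=0}^p(N_i)_{2p-r}h^{-rd}=\rho^2 .
\]

(ii) With $f_p(u)=\prod_rf(u_r)$, we have
$\E T_p(z)=\int\cL_{z,h}(u)\{g(u)-g(z)\}f_p(u)\dd V(u)$. This is $O(h^2)$ by
Lemma~\ref{lem:kernel}(iii), applied to $gf_p$ and to $f_p$. The variance of
$T_p(z)$ is $O(\rho^2)$ by (i) and the independence of the subjects.

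(iii) Lemma~\ref{lem:kernel}(ii) gives $c_f^p\le\E Z_p(z)\le C_f^p$. Hence
$c_f^{2p}\le|\cI|\sum_i\E Z_{p,i}(z)^2\lesssim|\cI|\rho^2$. Now apply
Lemma~\ref{lem:max} to $F_i=-Z_{p,i}$, with $q=2$ and $\tau$ a large multiple of
$\rho/\sqrt\ell$. The first condition in \eqref{eq:tau} follows from (i), and
the second is trivial because $F_i\le0$. We obtain
$\E\sup_z\{\E Z_p(z)-Z_p(z)\}_+\lesssim\sqrt\ell\,\rho+1/n\to0$, and Markov's
inequality finishes the proof.
\end{proof}

Next, let $\Phi(s)=[T_1(s)]_{4|\cS}$. This is a function of $s$ and of the
locations only.

\begin{lemma}\label{lem:swap}
For all $i$ and $j$, $\E\Phi(s_{ij})^2\lesssim r_{\mu,2}^2+w_i^2h_\mu^{-2d}$.
\end{lemma}

\begin{proof}
Fix $s$. Given $\cS$, the subjects contribute independently to
\begin{equation}\label{eq:T1}
 T_1(s)=\sum_i\sum_jw_i\cL_{s,h_\mu}(s_{ij})\{X_i(s_{ij})+\epsilon_{ij}-\mu(s)\},
\end{equation}
and the $i$th contribution has conditional $4$-norm $O(Z_{1,i}(s))$. For
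independent centered variables $W_i$, expanding the fourth power gives
$\E(\sum_iW_i)^4\le3(\sum_i[W_i]_4^2)^2$. Therefore
\[
 \Phi(s)^2\lesssim\{\E(T_1(s)\mid\cS)\}^2+\sum_iZ_{1,i}(s)^2,
\]
and Lemma~\ref{lem:basic} with Jensen's inequality gives
$\sup_s\E\Phi(s)^2\lesssim r_{\mu,2}^2$.

Now replace the single location $s_{ij}$ by an independent copy, and call the
resulting function $\Phi'$. Only one summand of \eqref{eq:T1} changes, so
Minkowski's inequality gives $\|\Phi-\Phi'\|_\infty\lesssim w_ih_\mu^{-d}$.
Moreover, $\Phi'$ has the same law as $\Phi$ and is independent of $s_{ij}$.
Hence $\E\Phi'(s_{ij})^2\le\sup_s\E\Phi(s)^2$, and the lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:mean2} and~\ref{t:cov2}}

Integrating Lemma~\ref{lem:basic}(ii) over $z$ gives
$\|T_p\|_2=O_p(h^2+\rho)$. By \eqref{eq:ratio} and Lemma~\ref{lem:basic}(iii),
this proves Theorem~\ref{t:mean2} and
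$\|\tilde C-C\|_2=O_p(h_C^2+\rho_{C,2})$.

It remains to compare $\hat C$ with $\tilde C$ on $\cE=\cE_1\cap\cE_2$. With
$\Delta_{ij}=(\hat\mu-\mu)(s_{ij})$,
\begin{equation}\label{eq:D}
 \hat C-\tilde C=\frac{S_2[D]}{Z_2},\qquad
 D_{ijk}=R_{ij}R_{ik}-\tilde R_{ij}\tilde R_{ik}
        =-\Delta_{ij}R_{ik}-\tilde R_{ij}\Delta_{ik}.
\end{equation}
On $\cE$, we have $[\Delta_{ij}]_{4|\cS}\lesssim\Phi(s_{ij})$ by
\eqref{eq:ratio}. Also $[\tilde R_{ij}]_{4|\cS}\lesssim1$ and
$[R_{ik}]_{4|\cS}\lesssim1$, the latter because $\hat\mu(s_{ik})$ is a convex
combination of the observations with weights determined by the locations. The
Cauchy--Schwarz inequality thus gives
$[D_{ijk}]_{2|\cS}\lesssim\Phi(s_{ij})+\Phi(s_{ik})$. By Jensen's inequality,
$(\hat C-\tilde C)^2\le S_2[D^2]/Z_2\lesssim S_2[D^2]$ on $\cE$. Integrating with
Lemma~\ref{lem:kernel}(ii) and then using Lemma~\ref{lem:swap}, we get
\begin{align*}
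 \E\big(\mathbf1_\cE\|\hat C-\tilde C\|_2^2\big)
 &\lesssim\sum_{i\in\cI_C}v_i\sum_{j\ne k}\E(\mathbf1_\cE D_{ijk}^2)\\
 &\lesssim\sum_{i\in\cI_C}(N_i)_2v_i\,(r_{\mu,2}^2+w_i^2h_\mu^{-2d})
 \le r_{\mu,2}^2+\Gamma_{\mu C}.
\end{align*}
Since $\P(\cE)\to1$, Theorem~\ref{t:cov2} follows.\qed

\subsection{Proof of Theorem~\ref{t:eig2}}

Work on $\cE$. The operator norm of $\hat{\mathcal C}-\mathcal C$ is at most
$\delta=\|\hat C-C\|_2$, so the min--max principle gives
$|\hat\lambda_k-\lambda_k|\le\delta$ for all $k$. Under Assumption~\ref{a:gap},
let $k\le K^*$. Since $\delta=o_p(1)$, we have $\hat\lambda_k\ge\lambda_k/2>0$
with probability tending to one, and then
\[
 \|(\mathcal C-\lambda_k)\hat\phi_k\|_2
 \le\|(\mathcal C-\hat{\mathcal C})\hat\phi_k\|_2+|\hat\lambda_k-\lambda_k|
 \le2\delta .
\]
Let $\alpha_k>0$ be the distance from the simple eigenvalue $\lambda_k$ to the
rest of the spectrum of $\mathcal C$. The display shows that the component of
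$\hat\phi_k$ orthogonal to $\phi_k$ has norm at most $2\delta/\alpha_k$. As
$\langle\hat\phi_k,\phi_k\rangle\ge0$, it follows that
$\|\hat\phi_k-\phi_k\|_2\le2\sqrt2\,\delta/\alpha_k$. Now apply
Theorem~\ref{t:cov2}.\qed

\section{Proofs for uniform results}\label{app:unif}

\subsection{Lemmas for uniform results}

Assumption~\ref{a:mom} is now also in force. We apply Lemma~\ref{lem:max} first
within one subject and then across subjects.

\begin{lemma}\label{lem:within}
Take either $\eta_{ij}=1+|\epsilon_{ij}|$ and $\gamma=1-1/(2\beta)$, or
$\eta_{ij}=1$ and $\gamma=1$. Put $\eta_{iJ}=\prod_{j\in J}\eta_{ij}$. Then
\[
 \big[\,\|S_{p,i}[\eta]\|_\infty\big]_{2\beta}\lesssim a_i(1+m_i^\gamma h^{-d})^p .
\]
\end{lemma}

\begin{proof}
Write $q=2\beta$, $N=N_i$, $m=m_i$ and $\Lambda=1+m^\gamma h^{-d}$. The
functions $F_j(s)=N^{-1}\cL_{s,h}(s_{ij})\eta_{ij}$ on $\M$ are independent and
nonnegative. We claim that $B=\|\sum_jF_j\|_\infty$ satisfies
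$[B]_q\lesssim\Lambda$.

If $N\le\ell$, then $m=1$ and $[B]_q\lesssim h^{-d}$ by Minkowski's inequality.
Otherwise $m=\ell/N$, and we check \eqref{eq:tau} with $\tau$ a large multiple
of $\Lambda/\ell$. The first condition holds because
\[
 \sum_j\E F_j(s)^2\lesssim h^{-d}/N=mh^{-d}/\ell\le\Lambda^2/\ell .
\]
If $\eta_{ij}=1$, then $\|F_j\|_\infty\lesssim h^{-d}/N\le\Lambda/\ell$, so the
sum in the second condition vanishes. If $\eta_{ij}=1+|\epsilon_{ij}|$, then
\[
 \sum_j\E\|F_j\|_\infty^q\lesssim N^{1-q}h^{-qd}
 =\ell\,(m^\gamma h^{-d}/\ell)^q\le\ell\,(\Lambda/\ell)^q .
\]
Since $\sum_j\E F_j\lesssim1$, Lemma~\ref{lem:max} proves the claim. This
settles $p=1$, where $\|S_{1,i}[\eta]\|_\infty=a_iB$.

For $p=2$, put $B_I=\|\sum_{j\in I}F_j\|_\infty\le B$ for
$I\subset\{1,\ldots,N\}$. Given $j\ne k$, exactly a quarter of the sets $I$
contain $j$ but not $k$. As $v_iN^2\le2a_i$,
\[
 0\le S_{2,i}[\eta](s,t)=v_iN^2\sum_{j\ne k}F_j(s)F_k(t)
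 \le8a_i\,2^{-N}\sum_IB_IB_{I^c}.
\]
The variables $B_I$ and $B_{I^c}$ are independent, so
$[B_IB_{I^c}]_q\le[B]_q^2\lesssim\Lambda^2$. Minkowski's inequality completes
the proof.
\end{proof}

Let $\xi_i=1+\|X_i\|_\infty+\|\mu\|_\infty$ and $e_p=\sqrt\ell\,\rho+bh^{-pd}$.

\begin{lemma}\label{lem:across}
Let $\zeta_{iJ}$ depend only on the process, locations and errors of subject
$i$. Suppose that either
\[
 \text{\rm(a)}\ \ |\zeta_{iJ}|\lesssim\xi_i\prod_{j\in J}(1+|\epsilon_{ij}|),
 \qquad\text{or}\qquad
 \text{\rm(b)}\ \ p=2\ \text{ and }\ |\zeta_{iJ}|\lesssim\xi_i^2 .
\]
Then $\E\|S_p[\zeta]-\E S_p[\zeta]\|_\infty\lesssim e_p$.
\end{lemma}

\begin{proof}
Take $(q,\gamma)=(2\beta,1-1/(2\beta))$ in case (a) and $(q,\gamma)=(\beta,1)$
in case (b). Put $F_i=S_{p,i}[\zeta]$. Since $\xi_i$ is independent of the
locations and errors, Lemma~\ref{lem:within} gives
$[\,\|F_i\|_\infty]_q\lesssim a_i+a_im_i^{p\gamma}h^{-pd}$. By
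Lemma~\ref{lem:basic}(i), both $(F_i)$ and $(-F_i)$ satisfy \eqref{eq:tau} with
$\tau=c\rho/\sqrt\ell+(\ell^{-1}\sum_i\E\|F_i\|_\infty^q)^{1/q}$ for a large
constant $c$. Lemma~\ref{lem:max} and $1/n\lesssim\rho$ now give
\[
 \E\|S_p[\zeta]-\E S_p[\zeta]\|_\infty
 \lesssim\sqrt\ell\,\rho+\ell^{1-\frac1q}\Big(\sum_ia_i^q\Big)^{\frac1q}
 +h^{-pd}\ell^{1-\frac1q}\Big(\sum_ia_i^qm_i^{p\gamma q}\Big)^{\frac1q}.
\]
The exponent $p\gamma q$ equals $p(2\beta-1)$ in case (a) and $2\beta$ in case
(b). So the last term is at most $bh^{-pd}$, by the definition of $b$. By
Assumption~\ref{a:weights}, the middle term is $O((\ell/|\cI|)^{1-1/q})$. This
is $O(\sqrt\ell\,\rho)$, because $q\ge2$ and
$\ell/|\cI|\lesssim\ell\rho^2\to0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:meanu} and~\ref{t:covu}}

The constant array $1$ and the array $(Y_{ij})$ satisfy (a). With
$U_{ij}=X_i(s_{ij})-\mu(s_{ij})$, we have
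\[
 \tilde R_{ij}\tilde R_{ik}=U_{ij}U_{ik}
 +(U_{ij}\epsilon_{ik}+\epsilon_{ij}U_{ik}+\epsilon_{ij}\epsilon_{ik}),
\]
where the first term satisfies (b) and the bracket satisfies (a).
Lemmas~\ref{lem:across} and~\ref{lem:basic}(ii) therefore give
$\|T_p\|_\infty=O_p(h^2+e_p)$. By \eqref{eq:ratio} and
Lemma~\ref{lem:basic}(iii), this proves Theorem~\ref{t:meanu} and
$\|\tilde C-C\|_\infty=O_p(h_C^2+e_2)$.

The array $\zeta_{ijk}=|\tilde R_{ij}|+|\tilde R_{ik}|$ also satisfies (a), and
$\E S_2[\zeta]\lesssim\E Z_2\lesssim1$. Hence
$\|S_2[\zeta]\|_\infty=O_p(1+e_2)$. Substituting
$R_{ik}=\tilde R_{ik}-\Delta_{ik}$ in \eqref{eq:D}, we find on $\cE$ that
\[
 \|\hat C-\tilde C\|_\infty
 \lesssim\|\hat\mu-\mu\|_\infty\|S_2[\zeta]\|_\infty+\|\hat\mu-\mu\|_\infty^2
 =O_p\{r_{\mu,\infty}(1+e_2+r_{\mu,\infty})\}.
\]
Adding the two bounds gives Theorem~\ref{t:covu}.\qed

\subsection{Proof of Theorem~\ref{t:eigu}}

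With probability tending to one, $\hat C$ is continuous and
$\hat\lambda_k\ge\lambda_k/2$ for $k\le K^*$. The formulas
$\phi_k=\mathcal C\phi_k/\lambda_k$ and
$\hat\phi_k=\hat{\mathcal C}\hat\phi_k/\hat\lambda_k$ then define continuous
versions, which satisfy
\[
 \hat\lambda_k(\hat\phi_k-\phi_k)
 =(\hat{\mathcal C}-\mathcal C)\hat\phi_k+\mathcal C(\hat\phi_k-\phi_k)
 +(\lambda_k-\hat\lambda_k)\phi_k .
\]
The Cauchy--Schwarz inequality and the bounds in the proof of
Theorem~\ref{t:eig2} yield
\[
 \|\hat\phi_k-\phi_k\|_\infty
 \lesssim\|\hat C-C\|_\infty+\|\hat\phi_k-\phi_k\|_2+|\hat\lambda_k-\lambda_k|
 \lesssim\|\hat C-C\|_\infty .
\]
Theorem~\ref{t:covu} completes the proof.\qed

\begin{thebibliography}{99}

\bibitem[Basu and Kuchibhotla(2025)]{BasuKuchibhotla2025}
Basu, S. and Kuchibhotla, A. K. (2025). Maximal inequalities for independent
random vectors. arXiv:2504.17885.

\bibitem[Bousquet and Elisseeff(2002)]{BousquetElisseeff2002}
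Bousquet, O. and Elisseeff, A. (2002). Stability and generalization.
{\it Journal of Machine Learning Research}, \textbf{2}, 499--526.

\bibitem[Caponera et al.(2022)]{Caponera2022}
Caponera, A., Fageot, J., Simeoni, M. and Panaretos, V. M. (2022). Functional
estimation of anisotropic covariance and autocovariance operators on the sphere.
{\it Electronic Journal of Statistics}, \textbf{16}, 5080--5148.

\bibitem[Chavel(2006)]{Chavel2006}
Chavel, I. (2006). {\it Riemannian Geometry: A Modern Introduction} (2nd ed.).
Cambridge University Press.

\bibitem[Davis and Kahan(1970)]{DavisKahan1970}
Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a
perturbation. III. {\it SIAM Journal on Numerical Analysis}, \textbf{7}, 1--46.

\bibitem[Fuk and Nagaev(1971)]{FukNagaev1971}
Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of
independent random variables. {\it Theory of Probability and Its Applications},
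\textbf{16}, 643--660.

\bibitem[Holzmann and Wilk(2026)]{HolzmannWilk2026}
Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak
convergence of covariance kernel estimators to functional principal components.
arXiv:2607.01931.

\bibitem[Im and Jeon(2026)]{ImJeon2026}
Im, C. J. and Jeon, J. M. (2026). Functional principal component analysis for
manifold-indexed data. arXiv:2606.31465.

\bibitem[Kuchibhotla and Patra(2022)]{KuchibhotlaPatra2022}
Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under
heteroscedastic and heavy-tailed errors. {\it Annals of Statistics},
\textbf{50}, 277--302.

\bibitem[Li and Hsing(2010)]{LiHsing2010}
Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric
regression and principal component analysis in functional/longitudinal data.
{\it Annals of Statistics}, \textbf{38}, 3321--3351.

\bibitem[Lila et al.(2016)]{Lila2016}
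Lila, E., Aston, J. A. D. and Sangalli, L. M. (2016). Smooth principal component
analysis over two-dimensional manifolds with an application to neuroimaging.
{\it Annals of Applied Statistics}, \textbf{10}, 1854--1879.

\bibitem[Pelletier(2005)]{Pelletier2005}
Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds.
{\it Statistics \& Probability Letters}, \textbf{73}, 297--304.

\bibitem[Rosenthal(1970)]{Rosenthal1970}
Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences
of independent random variables. {\it Israel Journal of Mathematics},
\textbf{8}, 273--303.

\bibitem[Vershynin(2018)]{Vershynin2018}
Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Yao et al.(2005)]{Yao2005}
Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for
sparse longitudinal data. {\it Journal of the American Statistical Association},
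\textbf{100}, 577--590.

\bibitem[Zhang and Wang(2016)]{ZhangWang2016}
Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and
beyond. {\it Annals of Statistics}, \textbf{44}, 2281--2321.

\bibitem[Zhou et al.(2022)]{Zhou2022}
Zhou, H., Wei, D. and Yao, F. (2022). Theory of functional principal component
analysis for discretely observed data. arXiv:2209.08768.

\end{thebibliography}
\end{document}
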